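# Self-adapting a matrix by discrete choices: Linear convergence of a large-population (1, λ)-ES on quasiconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A self-adaptive evolution strategy (ES) mutates its control parameters blindly and leaves their adjustment to selection. Hart showed that a version with finitely many mutation choices converges on symmetric unimodal functions of one variable. We replace its step length by a matrix and analyze the resulting (1, λ)-ES on quasiconvex functions on $\mathbf R^n$ that have a minimizer, a bounded sublevel set of positive volume, and no plateaus. No smoothness, continuity or symmetry is assumed. If $\lambda\ge\lambda_0(n)=\exp(O(n^2\log 2n))$, then the volume of the set of points better than the best one found tends to zero geometrically, almost surely and from any start. The rate depends only on $n$ and $\lambda$. We also prove that the matrix learns the shape of the sublevel sets, and that the whole sequence of iterates converges linearly under a polynomial growth condition.

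**Keywords** Convergence rate · Evolution strategies · Self-adaptation · Discrete mutation · Quasiconvex functions

## 1 Introduction

Self-adaptation rests on a strong hypothesis. Each individual carries the parameters of its own mutation operator, these parameters change at random, and selection sees only objective values. The hope is that this is enough to find the right step length and, with correlated mutations [17], the right search directions. Little of this has been proved, because the stochastic process is hard to describe exactly.

Hart [11] proposed to simplify the process by making discrete choices. His Algorithm A is a (1, λ)-ES that multiplies the step length by one of three factors and then adds it to, or subtracts it from, the current point. For large $\lambda$ it converges almost surely on symmetric unimodal functions of one variable, which need not be continuous. Hart asked whether such a theory can reach a broad class of multi-dimensional problems, and whether discrete choices are compatible with an analysis of the convergence rate.

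There are reasons to doubt both. In several dimensions a unimodal function can have sharp ridges, and its sublevel sets can become arbitrarily eccentric near the minimum. A fixed finite set of directions can stall at a ridge even when the function is convex [18]. A (1, λ)-ES also accepts bad steps infinitely often, and it must recover from all of them.

We answer both questions positively for a matrix version of Algorithm A. The new method multiplies a matrix by one of finitely many factors, and then adds or subtracts the first column of the product. Its parameters do not depend on the objective function. For $\lambda\ge\lambda_0(n)$ we prove the following.

- On every quasiconvex function that satisfies Assumption 1 below, the volume of the set of points better than the best iterate shrinks asymptotically by a factor $\lambda^{-1/(4(n+1))}$ or better per generation (Theorem 1).
- On every convex function with a nonempty bounded set of minimizers, accuracy $\delta$ is reached in $c_0+4n(n+1)\log(1/\delta)/\log\lambda$ expected generations. The function and the starting state affect only $c_0$. Convex constraints with nonempty interior are allowed (Corollary 1).
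- The matrix matches the shape of the sublevel sets up to a factor that is bounded in probability, and the limiting bound is independent of the function (Theorem 2). Under a polynomial growth condition the iterates themselves converge linearly, almost surely (Corollary 2).

The population required is very large: $\lambda_0(n)=\exp(O(n^2\log 2n))$. Methods that do explicit geometric computations need only polynomially many function values on convex problems [14, 16]. Our results concern what blind mutation and selection can achieve, and we do not propose the method as a practical one.

Section 2 describes the algorithm, Sect. 3 proves the convergence rate, and Sect. 4 describes what the matrix learns.

## 2 A self-adaptive (1, λ)-ES with a matrix of steps

Beyer [3] studied self-adaptation through approximate dynamics, and Auger [2] gave a Markov chain analysis on the sphere function. Hart and DeLaurentis [12] extended the discrete theory to a class of separable unimodal functions.

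More is known about explicit adaptation. Linear rates have been established for the (1+1)-ES on smooth strongly convex functions and on functions with similarly regular sublevel sets [1], and on smooth functions that satisfy the Polyak–Łojasiewicz inequality [13]. Non-elitist methods have been analyzed on smooth scaling-invariant functions [19] and near nondegenerate minima [7]. These rates depend on the conditioning of the function. Rates that are independent of conditioning are known for methods with explicit covariance updates on functions with ellipsoidal sublevel sets [6, 9]. We know of no earlier convergence theorem for the self-adaptation of a full matrix, or for a self-adaptive ES on general convex functions.

### 2.1 The algorithm

Let $N$ be an even integer, let $\eta>1$, and define the $N$-point set

$$G=\{\pm\log(N/k):k=1,3,\dots,N-1\}.$$

For $b\in G^n$, let $D(b)$ be the matrix with columns

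$$D(b)=\eta\,[\,b,\ e_1,\ \dots,\ e_{n-1}\,].$$

Figure 1 defines Algorithm C. The vectors $b_t^k$ are uniform on $G^n$, the signs $B_t^k$ are uniform on $\{-1,1\}$, and all of these are independent. Thus a parent has $2N^n$ possible offspring.

```
Given x_0 and a nonsingular n × n matrix A_0
For t = 1, 2, ...
    For k = 1 : λ
        A_t^k = A_{t-1} · D(b_t^k)
        x_t^k = x_{t-1} + B_t^k · A_t^k e_1
    End
    j = arg min_k f(x_t^k)      (smallest index in a tie)
    x_t = x_t^j,   A_t = A_t^j
End
```

**Fig. 1** Algorithm C

For $n=1$ this is Algorithm A with a different set of factors. In general, the mutation puts a random combination of the columns in the first position, drops the last column, and expands everything by $\eta$. There is no rule that contracts the matrix after a failure. Any net contraction comes from selection.

Replacing the oldest direction by the newest displacement goes back to Powell [15]. Mutating with random combinations of earlier selected steps is the idea of the generating set adaptation of Hansen, Ostermeier and Gawelczyk [10]. Here the same structure arises from Hart's choice $B=\pm1$, which makes the step equal, up to sign, to a part of the strategy parameter.

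### 2.2 Search dynamics

**Assumption 1.** *The function $f:\mathbf R^n\to\mathbf R$ has the following properties.*

1. *Every sublevel set $\{f\le c\}$ is convex.*
2. *Every set $\{f=c\}$ has volume zero.*
3. *There is a global minimizer $x^*$, and some sublevel set $\bar K$ is bounded and has positive volume.*

For $n=1$ this class contains the symmetric unimodal functions of [11]. For $0<v\le\operatorname{vol}\bar K$, let $K(v)$ be the smallest sublevel set of volume at least $v$. By part 2 its volume is exactly $v$. As in cutting plane methods [14] and in Glasmachers' analysis of the (1+1)-ES [8], we measure progress by these volumes.

**Assumption 2.** *The parameters of Algorithm C satisfy*

$$N\ge\lambda^6,\qquad \eta\ge10^6n^4\log N,\qquad \lambda\ge\eta^{24n^2}.$$

For example, take $N=2\lambda^6$ and $\eta=10^7n^4\log\lambda$. Then Assumption 2 holds for all $\lambda\ge\lambda_0(n)$, where $\log\lambda_0(n)=O(n^2\log 2n)$. We have not optimized the constants.

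Throughout, $\|\cdot\|$ is the $\ell^1$ norm or the induced matrix norm, and $\mathscr F_t$ describes the first $t$ generations. There are finitely many histories of each length. We use the constants

$$L=n\log N,\quad \varepsilon=\frac nN,\quad \theta=\frac1{48(n+1)},\quad \kappa=8\theta,\quad p=\frac2{3\log\lambda},\quad \beta=\lambda^{-1/(4(n+1))}.$$

Note that $\beta^p=e^{-\kappa}$, $1\le L\le\eta$ and $np\le1/2$. For $b\in G^n$ we have

$$1/N\le|b_i|\le\log N,\qquad \|D(b)\|\le\eta L,\qquad |\det D(b)|=\eta^n|b_n|. \tag{1}$$

In particular, every $A_t$ is nonsingular.

Define local coordinates at time $t$ by $\varphi_t(z)=(\eta A_t)^{-1}(z-x_t)$. In these coordinates an offspring of $x_t$ is the point $Bb$, which has the uniform distribution $\nu$ on $G^n$. We compare $\nu$ with the probability measure $\mu$ of density $2^{-n}e^{-\|y\|}$, and we write $\mu_t(S)=\mu(\varphi_t(S))$. Finally, let

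$$d_t=|\det A_t|,\qquad Q_t(z)=\|\varphi_t(z)\|,\qquad Q_t^*=Q_t(x^*),\qquad R_t(K)=\sup_{z\in K}Q_t(z).$$

Hart's analysis uses a weighted sum of the distance to $x^*$ and the step length. That quantity is unsuitable here, since in a long narrow valley the matrix should grow in one direction while it shrinks in another. We use two other facts. First, every point that is better than the selected offspring is drawn into a bounded region of the local coordinates. Second, while $x^*$ lies in that region, $d_t$ decreases geometrically. A set of fixed positive volume cannot stay in a region whose volume tends to zero, so the algorithm must enter it.

## 3 Rate of convergence

The following theorem is our main result. Its proof is completed in Sect. 3.3.

**Theorem 1.** *Suppose that $f$ satisfies Assumption 1 and Algorithm C satisfies Assumption 2. Let $K$ be a bounded sublevel set of positive volume, let $T=\min\{t\ge1:x_t\in K\}$, and let $W=1+\sqrt{R_0(K)}$. Then for all $t\ge0$,*

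$$P(T>t)\le3W\left(\frac{\beta^td_0}{\operatorname{vol}K}\right)^{p/2}. \tag{2}$$

*Consequently,*

$$E(T)\le12(n+1)(3+\log W)+\frac{4(n+1)}{\log\lambda}\,\log_+\frac{d_0}{\operatorname{vol}K}, \tag{3}$$

*and almost surely*

$$\limsup_{t\to\infty}\Big(\operatorname{vol}\{f\le\min_{s\le t}f(x_s)\}\Big)^{1/t}\le\beta. \tag{4}$$

### 3.1 Analysis of $Q_t$

We begin with a standard discrepancy estimate. It holds for all convex sets, however thin, and this is why one finite set of choices serves for every $f$ and every $A_t$.

**Lemma 1.** *If $C\subseteq\mathbf R^n$ is convex, then $|\nu(C)-\mu(C)|\le\varepsilon$.*

*Proof.* The distribution function of the density $e^{-|y|}/2$ takes the values $(2j-1)/(2N)$, $j=1,\dots,N$, on $G$. Hence in one dimension the two measures differ by at most $1/(2N)$ on a half-line and by at most $1/N$ on an interval. Now change the $n$ factors of the product measure one at a time. Every line meets $C$ in an interval, so each change alters the measure of $C$ by at most $1/N$. □

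The next proposition shows that selection cannot collapse the matrix in a direction that leads to better points.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, and let $z$ be a point determined by $\mathscr F_t$. Then*

$$E\Big(\sqrt{Q_{t+1}(z)}\;\mathbf 1\{f(x_{t+1})\ge f(z)\}\,\Big|\,\mathscr F_t\Big)\le\theta\Big(1+\sqrt{Q_t(z)}\Big).$$

*If $\mu_t\{f<f(z)\}\le\varepsilon$, and in particular if $z=x^*$, then the same bound holds without the indicator.*

*Proof.* We condition on $\mathscr F_t$. Let $g=f\circ\varphi_t^{-1}$, $\zeta=\varphi_t(z)$, $Q=\|\zeta\|$ and $C=\{g<g(\zeta)\}$. The set $C$ is convex. Let $b$ and $B$ be the choices of the selected offspring, and let $\hat y=Bb$. Let $\mathscr G$ be the event $\{\hat y\notin C\}$ for the first statement, and the sure event for the second.

*Step 1: the update.* We have $\varphi_{t+1}(z)=D(b)^{-1}(\zeta-Bb)$. Solving this linear system gives

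$$\eta\,\varphi_{t+1}(z)=(h-B,\ \zeta_1-hb_1,\ \dots,\ \zeta_{n-1}-hb_{n-1}),\qquad h=\zeta_n/b_n.$$

Let $Y=|h|=|\zeta_n|/|\hat y_n|$. From (1),

$$\eta\,Q_{t+1}(z)\le1+Q+LY,\qquad Y\le NQ. \tag{5}$$

We will show that for all $u>0$,

$$P(Y>u,\ \mathscr G)\le\frac{8(n+Q)}u+2\lambda^2\varepsilon. \tag{6}$$

We may assume that $\zeta_n\ne0$. Let $S=\{y:|y_n|<|\zeta_n|/u\}\setminus C$.

*Step 2: passing to a density.* Define

$$F(y)=\mu\{g<g(y)\},\qquad w(y)=\lambda(1-F(y))^{\lambda-1}.$$

By Assumption 1.2, $F$ is uniformly distributed on $[0,1]$ under $\mu$, so $\int w\,d\mu=1$. Since $w$ is a nonincreasing function of $g$, every set $\{w>a\}$ is convex.

An offspring is selected only if no other offspring is strictly better. Thus Lemma 1 gives

$$P(\hat y\in S)\le\lambda\int_S\big(1-\nu\{g<g(y)\}\big)^{\lambda-1}d\nu(y)\le\int_Sw\,d\nu+\lambda(\lambda-1)\varepsilon.$$

The set $S\cap\{w>a\}$ is a convex set with a convex subset removed, so its measures under $\nu$ and $\mu$ differ by at most $2\varepsilon$. Integrating over $a\in[0,\lambda]$, we obtain

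$$P(\hat y\in S)\le\int_Sw\,d\mu+(\lambda^2+\lambda)\varepsilon. \tag{7}$$

*Step 3: moving $S$ towards $\zeta$.* Let $\Psi_\tau(y)=(1-\tau)y+\tau\zeta$ for $0\le\tau\le\tau_0=1/(2(n+Q))$. If $y\in S$, then $g(y)\ge g(\zeta)$. Quasiconvexity gives $g(\Psi_\tau(y))\le g(y)$, and hence $w(\Psi_\tau(y))\ge w(y)$. Also $\|\Psi_\tau(y)\|\le\|y\|+\tau Q$. A change of variables yields

$$\int_{\Psi_\tau(S)}w\,d\mu\ \ge\ (1-\tau)^ne^{-\tau Q}\int_Sw\,d\mu\ \ge\ \frac12\int_Sw\,d\mu.$$

The set $\Psi_\tau(S)$ lies in the slab $\{|y_n-\tau\zeta_n|<|\zeta_n|/u\}$. These slabs are disjoint for $\tau=0,2/u,4/u,\dots$, and at least $\tau_0u/2$ of these values lie in $[0,\tau_0]$. Since $\int w\,d\mu=1$, it follows that

$$\int_Sw\,d\mu\le\frac{8(n+Q)}u.$$

With (7), this proves (6) for the first statement. For the second statement we add $P(\hat y\in C)\le\lambda\nu(C)\le2\lambda\varepsilon$, and (6) still holds because $\lambda\ge3$.

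*Step 4: the expectation.* By (5) and (6),

$$E(\sqrt Y\,\mathbf 1_{\mathscr G})=\int_0^{\sqrt{NQ}}P(Y>v^2,\ \mathscr G)\,dv\le2\sqrt{8(n+Q)}+2\lambda^2\varepsilon\sqrt{NQ}.$$

Assumption 2 gives $2\lambda^2\varepsilon\sqrt N\le2n/\lambda\le1/3$, so the right side is at most $6\sqrt n\,(1+\sqrt Q)$. Using (5) again,

$$E\Big(\sqrt{Q_{t+1}(z)}\,\mathbf 1_{\mathscr G}\Big)\le7\sqrt{nL/\eta}\;(1+\sqrt Q)\le\frac{7}{1000\,n}(1+\sqrt Q)\le\theta(1+\sqrt Q).$$

□

The same estimate controls an entire sublevel set.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold. Let $K$ be a bounded sublevel set of positive volume that is determined by $\mathscr F_t$. Then*

$$E\Big(\sqrt{R_{t+1}(K)}\;\mathbf 1\{x_{t+1}\notin K\}\,\Big|\,\mathscr F_t\Big)\le\frac12\Big(1+\sqrt{R_t(K)}\Big).$$

*If $\mu_t(K)\le\varepsilon$, then the same bound holds without the indicator.*

*Proof.* Choose $z_0,\dots,z_n\in K$ whose simplex has at least half the supremum of the volumes of simplices in $K$. The barycentric coordinates of any $z\in K$ are signed ratios of such volumes, so they are at most 2 in absolute value. Since $\varphi_{t+1}$ is affine,

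$$\sqrt{R_{t+1}(K)}\le\sqrt2\sum_{i=0}^n\sqrt{Q_{t+1}(z_i)}.$$

If $x_{t+1}\notin K$, then $f(x_{t+1})>f(z_i)$ for all $i$. Also $\{f<f(z_i)\}\subseteq K$. Both statements now follow from Proposition 1, because $\sqrt2(n+1)\theta\le1/2$. □

### 3.2 Analysis of $d_t$

We now exploit the choice $B=\pm1$. It gives $A_te_1=\pm(x_t-x_{t-1})$, and the form of $D(b)$ then gives

$$A_te_i=\pm\eta^{i-1}(x_{t-i+1}-x_{t-i}),\qquad 1\le i\le\min(n,t). \tag{8}$$

Let $\Delta_t$ be the simplex with vertices $x_{t-n},\dots,x_t$. For $t\ge n$, Eq. (8) shows that

$$d_t=\eta^{n(n-1)/2}\,n!\,\operatorname{vol}\Delta_t. \tag{9}$$

This simplex lies in the sublevel set of its worst vertex. That vertex was the best of $\lambda$ offspring, so its sublevel set is likely to be small. We measure this by

$$U_s=\mu_{s-1}\{f\le f(x_s)\}.$$

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold.*

1. *If $0\le t-r\le n+1$, then $d_t\le\lambda^{1/4}d_r$.*
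2. *Let $t\ge n+1$, and let $s$ maximize $f(x_s)$ over $\{t-n,\dots,t\}$. If $Q_{s-1}^*\le1$, then $d_t\le\lambda^{1/4}U_s\,d_{s-1}$.*

*Proof.* By (1), one generation multiplies the determinant by at most $\eta^{n+1}$. The first statement follows from $\eta^{(n+1)^2}\le\eta^{6n^2}\le\lambda^{1/4}$.

For the second statement, let $r=s-1$ and $M=\eta^{2n+2}$. We claim that $Q_r(x_j)\le M$ for each vertex $x_j$ of $\Delta_t$. If $j\le r$, then $r-j\le n-1$, and (8) gives $Q_r(x_j)\le\sum_{i\ge1}\eta^{-i}\le1$. If $j>r$, then $j-r\le n+1$, and (1) gives

$$Q_r(x_j)\le\sum_{i=1}^{j-r}\|(\eta A_r)^{-1}A_{r+i}e_1\|\le\frac{n+1}\eta(\eta L)^{n+1}\le M.$$

The convex set $\{f\le f(x_s)\}$ contains $\Delta_t$ and $x^*$, so it contains $\Delta'=x^*+(\Delta_t-x^*)/M$. Every point of $\varphi_r(\Delta')$ has norm at most $Q_r^*+1\le2$, so the density of $\mu$ is at least $2^{-n}e^{-2}$ there. Therefore

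$$U_s\ge2^{-n}e^{-2}\,\frac{\operatorname{vol}\Delta_t}{M^n\eta^nd_r}.$$

Combining this with (9) gives

$$d_t\le e^22^nn!\,\eta^{n(n+1)/2}M^n\,U_sd_r.$$

Since $e^22^nn!\le\eta^n$, the constant is at most $\eta^{(5n^2+7n)/2}\le\eta^{6n^2}\le\lambda^{1/4}$. □

Let $V_t=1+\sqrt{Q_t^*}$.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold. Then for all $0\le r\le t$,*

$$E\big((d_t/d_r)^p\,\big|\,\mathscr F_r\big)\le e\,V_r\,e^{-\kappa(t-r)}.$$

*Proof.* Let $u=\lambda^{-3/4}$. We first show that generations with $U_s>u$ or $Q_s^*>1$ are rare.

Define $F$ as in the proof of Proposition 1, at time $s-1$. Then $U_s$ is the value of $F$ at the selected offspring. The set $\{F\le u\}$ is convex and has $\mu$-measure $u$, so its $\nu$-measure is at least $u-\varepsilon\ge u/2$. If any offspring lies in this set, then so does the selected one. Hence

$$P(U_s>u\mid\mathscr F_{s-1})\le\exp(-\lambda^{1/4}/2)\le\theta.$$

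Let $J_s$ be the indicator of the event that $U_s>u$ or $Q_s^*>1$. Then

$$J_sV_s\le2\sqrt{Q_s^*}+2\cdot\mathbf 1\{U_s>u\}.$$

Proposition 1 gives $E(\sqrt{Q_s^*}\mid\mathscr F_{s-1})\le\theta V_{s-1}$. Since $e^{J_s}=1+(e-1)J_s$ and $V_{s-1}\ge1$,

$$E(e^{J_s}V_s\mid\mathscr F_{s-1})\le1+\theta V_{s-1}+(e-1)(2\theta V_{s-1}+2\theta)\le(1+8\theta)V_{s-1}\le e^\kappa V_{s-1}.$$

Let $J=J_{r+1}+\dots+J_t$. Iterating the last inequality gives

$$E(e^J\mid\mathscr F_r)\le e^{\kappa(t-r)}V_r. \tag{10}$$

Next we work backwards from $t_0=t$. As long as $t_i\ge r+n+1$, let $s_i\in\{t_i-n,\dots,t_i\}$ be the index from Lemma 3.2, and let $t_{i+1}=s_i-1$. This process stops after $m$ steps, where $r\le t_m\le r+n$ and

$$m\ge\frac{t-r}{n+1}-1.$$

Call step $i$ good if $Q^*_{s_i-1}\le1$ and $U_{s_i}\le u$. By Lemma 3, the ratio $d_{t_i}/d_{t_{i+1}}$ is at most $\lambda^{-1/2}$ for a good step and at most $\lambda^{1/4}$ for any step. Also $d_{t_m}\le\lambda^{1/4}d_r$. The indices $s_i$ are distinct and lie in $\{r+1,\dots,t\}$, so at most $1+2J$ steps are not good. Therefore

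$$\frac{\log(d_t/d_r)}{\log\lambda}\le\frac14-\frac m2+\frac34(1+2J)\le\frac32\Big(1+J-\frac{t-r}{3(n+1)}\Big).$$

Equivalently, $(d_t/d_r)^p\le\exp(1+J-2\kappa(t-r))$. The result follows from (10). □

### 3.3 Hitting times

*Proof* (**Theorem 1**). Write $R_t=R_t(K)$ and $a_t=E(\sqrt{R_t}\,\mathbf 1\{T>t\})$. Lemma 2 gives $a_{t+1}\le(1+a_t)/2$, so $a_t\le W$ for all $t$. Since $np\le1/2$,

$$E\big(R_t^{np}\,\mathbf 1\{T>t\}\big)\le1+a_t\le2W.$$

The set $\varphi_t(K)$ lies in a ball of radius $R_t$, so

$$\operatorname{vol}K\le(2\eta R_t)^nd_t\le\lambda^{1/4}R_t^nd_t.$$

Raising this to the power $p/2$, we get

$$\mathbf 1\{T>t\}\le e^{1/12}\Big(\frac{d_t}{\operatorname{vol}K}\Big)^{p/2}R_t^{np/2}\,\mathbf 1\{T>t\}.$$

Now apply the Cauchy–Schwarz inequality and Proposition 2 with $r=0$. We have $V_0\le W$ because $x^*\in K$, and thus

$$P(T>t)\le e^{1/12}\sqrt{eW}\sqrt{2W}\,\Big(\frac{\beta^td_0}{\operatorname{vol}K}\Big)^{p/2}.$$

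This proves (2).

The bound (2) has the form $ce^{-\kappa t/2}$. Summing over $t$ gives $E(T)\le1+(2/\kappa)(1+\log_+c)$, which implies (3).

Finally, fix $q\in(\beta,1)$. For large $t$, apply (2) to $K=K(q^t)$, noting that $R_0(K)\le R_0(\bar K)$. The resulting probabilities are summable in $t$, and the Borel–Cantelli lemma gives (4). □

For convex problems, volumes can be converted to objective values. Consider

$$\min\ h(x)\quad\text{subject to}\quad x\in\Omega=\{\psi\le0\},$$

where $h,\psi:\mathbf R^n\to\mathbf R$ are convex. The case $\psi=0$ is unconstrained. We rank points in the usual way [4]: feasible points come first and are ordered by $h$, and infeasible points are ordered by $\psi$.

**Corollary 1.** *Suppose that $\Omega$ has nonempty interior, that the set $X^*$ of solutions is nonempty and bounded, and that Assumption 2 holds. Let $h^*$ be the optimal value, and let $T_\delta$ be the first time $t\ge1$ at which $x_t$ lies in $K_\delta=\{x\in\Omega:h(x)\le h^*+\delta\}$. Then for $0<\delta\le1$,*

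$$E(T_\delta)\le c_0+\frac{4n(n+1)}{\log\lambda}\log\frac1\delta,$$

*where $c_0$ is the right side of (3) for $K=K_1$.*

*Proof.* Fix $x^*\in X^*$ and define

$$f(x)=\begin{cases}2+\psi(x),&x\notin\Omega,\\ \arctan h(x),&x\in\Omega\setminus X^*,\\ -2-(1+\|x-x^*\|)^{-1},&x\in X^*.\end{cases}$$

The sublevel sets of $f$ are convex. A convex function takes each value above its infimum on a set of volume zero, so $f$ has no plateaus. Each $K_\delta$ is a sublevel set of $f$. It is bounded because $X^*$ is bounded, and it has positive volume because $\Omega$ has interior points. Thus Assumption 1 holds.

The run on $f$ agrees with the given run until some offspring lands in $X^*$, and at that time both runs enter $X^*$. Hence $T_\delta$ is the same for both. Convexity gives

$$x^*+\delta(K_1-x^*)\subseteq K_\delta\subseteq K_1.$$

Thus $\operatorname{vol}K_\delta\ge\delta^n\operatorname{vol}K_1$ and $R_0(K_\delta)\le R_0(K_1)$, and the result follows from (3). □

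Poor conditioning and a poor initial state enter only through the logarithms in $c_0$. The mutation choices also need not conform to the constraints, as they must for the pattern search methods in [11].

## 4 Adaptation of the step matrix

Theorem 1 concerns the best point found. Algorithm C may leave that point, so we now consider its current state. Let

$$\mathscr E_t=\{\eta A_ty:\|y\|\le1\}.$$

This set describes the shape of the mutation distribution. We compare it with the difference set $K-K=\{y-z:y,z\in K\}$ of a sublevel set.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. There are random sublevel sets $H_0\supseteq H_1\supseteq\cdots$, each of the form $K(v)$, and random numbers $\chi_t\ge1$ such that*

$$\chi_t^{-1}\mathscr E_t\subseteq H_t-H_t\subseteq\chi_t\mathscr E_t,\qquad x_t-x^*\in\chi_t\mathscr E_t. \tag{11}$$

*Moreover, $\limsup_t(\operatorname{vol}H_t)^{1/t}\le\beta$ almost surely, and*

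$$\limsup_{t\to\infty}E(\chi_t^{p/2})\le c_1,$$

*where $c_1$ depends only on $n$, $\lambda$, $N$ and $\eta$.*

*Proof.* Define

$$v_t=\min\Big\{\operatorname{vol}\bar K,\ \varepsilon\min_{r\le t}d_r\Big\},\qquad H_t=K(v_t),\qquad R_t=R_t(H_t),$$

and let

$$\chi_t=(4\eta)^n(1+R_t)^n\,d_t/v_t.$$

By Proposition 2 and Markov's inequality, $P(d_t>q^td_0)$ is summable for every $q>\beta$. Since $v_t\le d_t$, this proves the statement about $\operatorname{vol}H_t$.

We have $H_t-x_t\subseteq R_t\mathscr E_t$, $x^*\in H_t$ and $\chi_t\ge2R_t$. These facts give the last two relations in (11).

For the first relation, consider the symmetric convex set $C=(\eta A_t)^{-1}(H_t-H_t)$. It has volume at least $v_t/(\eta^nd_t)$, and it lies in the Euclidean ball of radius $2R_t$. Let $2\omega$ be its least Euclidean width. Then $\operatorname{vol}C\le2\omega(4R_t)^{n-1}$, and so $\omega\ge2/\chi_t$. A symmetric convex set of least width $2\omega$ contains the open Euclidean ball of radius $\omega$. Hence $C$ contains $\{\|y\|\le1/\chi_t\}$, as required.

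It remains to bound $\chi_t$. The density of $\mu$ is at most one, so $\mu_t(H_t)\le v_t/d_t\le\varepsilon$. Thus Lemma 2 applies without the indicator. Since $H_{t+1}\subseteq H_t$, we obtain

$$E\sqrt{R_t}\le1+2^{-t}\sqrt{R_0}. \tag{12}$$

In particular, $E(V_t)\le2+2^{-t}\sqrt{R_0}$. Next,

$$(d_t/v_t)^p\le(d_t/\operatorname{vol}\bar K)^p+\varepsilon^{-p}\sum_{r=0}^t(d_t/d_r)^p,$$

so Proposition 2 gives

$$\limsup_{t\to\infty}E\big((d_t/v_t)^p\big)\le\frac{2e\,\varepsilon^{-p}}{1-e^{-\kappa}}. \tag{13}$$

Finally, $(1+R_t)^{np}\le1+\sqrt{R_t}$. The bound on $E(\chi_t^{p/2})$ follows from (12), (13) and the Cauchy–Schwarz inequality. □

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold.*

1. *If $\operatorname{diam}K(v)\to0$ as $v\to0$, then $x_t\to x^*$ and $A_t\to0$ in probability. This applies to every convex function with a unique minimizer.*
2. *Suppose that there are positive constants $a_1,a_2,q_1,q_2$ such that, near $x^*$,*
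$$a_1\|x-x^*\|^{q_1}\le f(x)-f(x^*)\le a_2\|x-x^*\|^{q_2}.$$
*Then almost surely*
$$\limsup_{t\to\infty}\big(\|x_t-x^*\|+\|A_t\|\big)^{1/t}\le\beta^{q_2/(nq_1)}.$$
3. *If $f(x)=(x-x^*)^TP(x-x^*)$ with $P$ positive definite, then the spectral condition number of $A_t^TPA_t$ is at most $n\chi_t^4$.*

*Proof.* From (11),

$$\|A_t\|\le\chi_t\operatorname{diam}H_t,\qquad \|x_t-x^*\|\le\chi_t^2\operatorname{diam}H_t. \tag{14}$$

Each $\chi_t$ takes finitely many values, so Theorem 2 gives $\sup_tE(\chi_t^{p/2})<\infty$. Thus $\chi_t$ is bounded in probability. Since $\operatorname{vol}H_t\to0$ almost surely, the first statement follows.

The same moment bound and the Borel–Cantelli lemma show that $\chi_t^{1/t}\to1$ almost surely. Under the growth condition, for small $\delta$ the convex set $\{f\le f(x^*)+\delta\}$ lies between the balls about $x^*$ of radii $(\delta/a_2)^{1/q_2}$ and $(\delta/a_1)^{1/q_1}$. Hence $\operatorname{diam}K(v)=O(v^{q_2/(nq_1)})$. The second statement now follows from (14) and Theorem 2.

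In the third case, $P^{1/2}(H_t-H_t)$ is a Euclidean ball of some radius $\rho$. The $\ell^1$ unit ball lies between the Euclidean balls of radii $n^{-1/2}$ and 1. By (11), the singular values of $\eta P^{1/2}A_t$ therefore lie between $\rho/\chi_t$ and $\sqrt n\,\rho\chi_t$. □

We can take $q_1=q_2$ for every norm, every smooth strongly convex function, and every polyhedral convex function with a unique minimizer. On all of these the iterates converge with the same guaranteed factor $\lambda^{-1/(4n(n+1))}$ per generation. On quadratics, $A_tA_t^T$ becomes proportional to the inverse Hessian up to a random factor. Our bound on this factor is large, but its limit does not depend on the Hessian.

## 5 Discussion

The two discrete choices in Algorithm C play different roles. The choice of a sign supplies the structure that we exploit: it turns the determinant of the strategy matrix into the volume of a simplex of selected points, and convexity bounds that volume. The finite set of matrices is an approximation that has to be controlled. Lemma 1 controls it uniformly, because convexity is preserved by every change of coordinates that the algorithm makes. Thus a finite set of choices can handle ridges, constraints and unbounded conditioning when the choices act on an inherited matrix.

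The dependence of the rate on $\lambda$ has the right order, by a counting argument of the kind used by Fournier and Teytaud [5]. Once the random choices are fixed, at most $2\lambda^t$ points can be selected in the first $t$ generations, over all objective functions. If $f(x)=\|x-z\|_\infty$ and $z$ is uniform in the unit cube, then accuracy $\delta$ is reached by time $t$ with probability at most $2\lambda^t(2\delta)^n$. So about $n\log(1/\delta)/\log\lambda$ generations are necessary, and Corollary 1 is within a factor $4(n+1)$ of this as $\delta\to0$.

The main limitation is the population size. For Algorithm C with $\eta$ bounded away from one, exponential growth in $n$ is unavoidable. Indeed, $P(|b_n|\le a)\le2a$ for all $a>0$. It follows from (1) and the law of large numbers that $d_t\to\infty$ on every function if $\eta^n>2e\lambda$. We do not know whether another finite set of matrices in Fig. 1 gives the same guarantees with $\lambda$ polynomial in $n$. Hart's questions about $\lambda=2$ and about crossover are also not settled here.
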